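# Strong Coordination over Noisy Channels: How Much Does Separation Lose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents must generate a doubly symmetric binary source with correlation $r$, with vanishing total variation error, by communicating over a discrete memoryless channel. Their common randomness is rate-limited and their local randomness is unrestricted. For every channel, bandwidth ratio and common randomness rate, we give a single-letter formula that determines the largest achievable $r$ within a factor $O(\sqrt{\ln k})$, where $k$ is the number of channel inputs. For binary-input channels this factor is an absolute constant. The formula has two terms. One describes separation, and the other is a channel parameter different from capacity. For binary symmetric and binary erasure channels, the entire output entropy is as useful as common randomness, up to a constant factor and without feedback.

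## I. Introduction

In strong coordination, remote agents must produce action sequences whose joint law is close to a prescribed i.i.d. law [3]. Over a noiseless link, Cuff [4] found the tradeoff between communication and common randomness. Its endpoints are mutual information and Wyner's common information [5].

Less is known for noisy links. Haddadpour et al. [6] gave inner and outer bounds for simulating one channel with another. Obead, Kliewer and Vellambi [1] proposed a joint scheme and a separate scheme, both of which use channel noise as *local* randomness. They compared the two on a doubly symmetric binary source (DSBS) and asked whether separation is sufficient. Their later work [2] settles deterministic channels and deterministic targets, and leaves the optimality of the joint scheme open. Cervia et al. [7] treat a variant in which the channel signals are also coordinated.

In this work we answer the question of [1] quantitatively, for the DSBS and an arbitrary discrete memoryless channel (DMC), with unrestricted local randomness. Suppose there are $\lambda$ uses of a channel of capacity $C$ per action, and common randomness at rate $R_o$. In the nontrivial range $\lambda C\le1$, the largest achievable correlation has the order of
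$$\sqrt{\lambda C\min\{1,\lambda C+R_o\}}+\lambda\,\Gamma(1/\lambda).$$
Here $\Gamma$ is a weighted total variation distance between two rows of the channel. The first term is what separation achieves. The constants depend only on the number of channel inputs, so the result is most informative when $\lambda C$ is small. We do not determine the exact region.

As an example, take one use per action of an erasure channel that delivers its input bit with probability $\epsilon\le1/2$, and no common randomness. The best correlation has order $\epsilon\sqrt{\ln(1/\epsilon)}$. Separation, uncoded transmission and the joint inner bound of [1] all give $O(\epsilon)$, while the capacity bound allows order $\sqrt\epsilon$.

Our scheme lets the channel noise decide which projections of the source the receiver follows. Our converse uses the area under a minimum mean-square error (MMSE) curve. Liu [9] characterized the Gaussian width of a distribution by an information integral, and Zadik [10] related width to the MMSE area; see also [11]. We borrow Zadik's area argument and the idea of chaining with mutual information [9], [12]. The additional step is that the MMSE area is subadditive over the independent noise of different channel uses. This gives a single-letter bound for arbitrarily dependent inputs.

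Section II fixes notation, and Section III states the problem and the main result. Sections IV and V treat the joint and separate schemes. Section VI proves the converse, and Section VII gives examples.

## II. Notation

Logarithms are natural. The letters $c,K$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$. We write $|\cdot|$ for the Euclidean norm and $\odot$ for the coordinatewise product, and we set $\operatorname{sgn}0=1$. Total variation is half the $\ell_1$ distance. The sequence $B^m$ without its $i$th entry is $B_{-i}$.

For $\xi\in\{\pm1\}^n$ and any $V$, Pinsker's inequality and subadditivity of entropy give
$$\mathbb E\big|\mathbb E[\xi|V]\big|^2\le2\big(n\ln2-H(\xi|V)\big).\tag{1}$$

## III. Problem Definition

Let $W$ be a DMC with $k\ge2$ inputs, a finite output alphabet and capacity $C>0$. Node $X$ observes $X^n$, uniform on $\{\pm1\}^n$. The nodes share a uniform variable $J$, independent of $X^n$, with at most $e^{nR_o}$ values.

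Node $X$ maps $(X^n,J)$ to channel inputs $A^m$, where $m\le\lambda n$. Node $Y$ maps $J$ and the outputs $B^m$ to $Y^n\in\{\pm1\}^n$. Both maps may use unrestricted local randomness. The model of [1] has $\lambda=1$.

The target is $P_r(x,y)=(1+rxy)/4$. We call $r\in[0,1]$ *achievable* if for each $\varepsilon>0$ some code satisfies
$$\|\hat P_{X^nY^n}-P_r^{\otimes n}\|_{TV}<\varepsilon.$$
Let $r^*$ be the supremum of the achievable values. Every smaller value is achievable, because Node $Y$ can add noise. If $\lambda C>\ln2$, then $X^n$ can be sent reliably and $r^*=1$. We therefore assume $0<\lambda C\le1$ throughout.

For two inputs $a,a'$, put
$$Q(b)=\frac{W(b|a)+W(b|a')}2,\qquad\Theta(b)=\frac{|W(b|a)-W(b|a')|}{2Q(b)}$$
on the support of $Q$. Define
$$\Gamma(s)=\max_{a,a'}\ \max\Big\{\mathbb E_Q[\Theta f]:\ f\ge0,\ \mathbb E_Qf^2\le s,\ \mathbb E_Qe^{f^2}\le2\Big\},\tag{2}$$
where $f$ ranges over functions of the output. The inner maximum is a finite-dimensional convex program.

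The function $\Gamma$ is nondecreasing, and positive for $s>0$. Pinsker's inequality, applied to the uniform input on $\{a,a'\}$, gives the first bound below. Scaling $f$ down gives the second:
$$\mathbb E_Q\Theta^2\le2C,\qquad\Gamma(s')\le\Gamma(s)\sqrt{1+s'/s}.\tag{3}$$
Finally, set
$$S=\sqrt{\lambda C\min\{1,\lambda C+R_o\}},\qquad\Psi=S+\lambda\Gamma(1/\lambda).$$

**Theorem 1.** *There are absolute constants $c,K>0$ such that, for every DMC with $k$ inputs, every $R_o\ge0$ and every $\lambda$ with $0<\lambda C\le1$,*
$$c\,\Psi\le r^*\le K\sqrt{\ln k}\;\Psi.$$
*The largest correlation achievable by separation satisfies $S/3\le r_{\rm sep}\le2S$.*

Thus, for bounded $k$, separation loses a factor of order $1+\lambda\Gamma(1/\lambda)/S$. Theorem 1 follows from Theorems 2–4 below.

## IV. Joint Coordination-Channel Coding

The scheme in this section needs no common randomness. It combines a short analog inner code with an outer code that produces the i.i.d. target law.

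### A. A symmetric subchannel

Fix inputs $a,a'$ that attain $\Gamma(1/\lambda)$. To send $\bar A=1$, Node $X$ transmits $(a,a')$. To send $\bar A=-1$, it transmits $(a',a)$.

Node $Y$ draws a fair sign $\iota$. It keeps the first output if $\iota=1$ and the second otherwise. From the kept output $b$ it computes $\sigma=\iota\operatorname{sgn}(W(b|a)-W(b|a'))$. Then
$$\mathbb P(b,\sigma|\bar A)=\tfrac12Q(b)\big(1+\sigma\bar A\Theta(b)\big).$$

Let $\theta:(0,1)\to[0,1]$ be the nonincreasing rearrangement of $\Theta$ under $Q$. With local randomness, Node $Y$ converts $b$ into a uniform *rank* $U\in(0,1)$ such that $\theta(U)=\Theta(b)$. Two uses of $W$ thus give one use of a channel $\bar W$ with output $(U,\sigma)$. The rank is independent of the input, and
$$\mathbb E[\sigma|U,\bar A]=\bar A\,\theta(U),\qquad\chi:=\int_0^1\theta^2\in(0,2C].$$
The *null law* is obtained by replacing the outputs $\sigma$ with independent fair signs.

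A *$(d,M)$ cell* maps a uniform $\xi\in\{\pm1\}^d$ to $M$ inputs of $\bar W$. From the outputs and local randomness, Node $Y$ forms $Z\in\mathbb R^d$ and a bounded real variable $\phi$ such that:

- (C1) under the null law, $Z\sim\mathcal N(0,I_d)$;
- (C2) $d\le\mathbb E|Z|^2\le3d$;
- (C3) $\operatorname{Var}(\langle\xi,Z\rangle-\phi)\le d$.

The *gain* of the cell is $\mu=\mathbb E\langle\xi,Z\rangle/d$. All moments of $Z$ are finite, since the true law has bounded density with respect to the null law.

By data processing, the divergence of $P_{Z|\xi}$ from $\mathcal N(0,I_d)$ is at most $M\chi$. It is also at least $\frac12|\mathbb E[Z|\xi]|^2$. Hence
$$\mu^2\le2\chi M/d.\tag{4}$$

### B. The outer code

**Lemma 1.** *If a $(d,M)$ cell has gain $\mu>0$, then $r^*\ge c\mu\min\{1,\lambda d/M\}$, even when $R_o=0$.*

*Proof.* For a small absolute constant $\epsilon_0$, put
$$\kappa=\epsilon_0\min\{1,\lambda d/M\},\qquad\zeta=\sqrt{\mathbb E|Z|^2/d},\qquad q_0=\sqrt{2/\pi}\,\mu/\zeta.$$
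Cauchy–Schwarz gives $\mu\le\zeta$, so $q_0<0.8$. Let $\beta(q)=q/\sqrt{1-q^2}$ and $\beta_0=\beta(q_0)$. Let $\mathsf e(\beta)$ be the expected sign of an $\mathcal N(\beta,1)$ variable. We achieve
$$r=\kappa\,\mathsf e(\beta_0)\asymp\kappa\mu.$$

*Step 1: A scheme with a shared seed.* Let $L=\lfloor\kappa n/d\rfloor$, $N=Ld$ and $n_2=\lfloor\delta n\rfloor$, where $\delta$ is chosen in Step 3. For now, the nodes share a seed consisting of a uniform permutation of the $n$ positions and an independent Haar orthogonal $N\times N$ matrix $O$. They split the permuted positions into three blocks, of sizes $N$, $n_2$ and $n-N-n_2$.

1. On the first block, with source vector $x$, Node $X$ feeds $\operatorname{sgn}(Ox)$ into $L$ cells. Node $Y$ concatenates their outputs into $\mathbf Z\in\mathbb R^N$ and produces $\operatorname{sgn}(O^{\mathsf T}\mathbf Z)$.
2. The second source block is, for now, given to Node $Y$. Node $Y$ copies its first $(n_2+T_2)/2$ entries and negates the others, where $T_2$ is chosen in Step 3.
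3. On the third block, Node $Y$ produces independent fair signs.

Let $T_1,T_2,T_3$ be the inner products of the actions on the three blocks. Since $O\operatorname{diag}(x)$ is again Haar, $X^n\odot Y^n$ is independent of $X^n$. The permutation makes it exchangeable. The total variation error therefore equals the distance between the law of $T=T_1+T_2+T_3$ and the law of a sum of $n$ i.i.d. signs with mean $r$.

*Step 2: The law of $T_1$.* We may take $x=(1,\dots,1)$. Write $Ox/\sqrt N=\mathbf G/|\mathbf G|$ with $\mathbf G$ standard Gaussian. The cell variables $(G_l,Z_l,\phi_l)$, $l\le L$, are i.i.d., and
$$q:=\frac{\langle\mathbf G,\mathbf Z\rangle}{|\mathbf G||\mathbf Z|}=q_0+O_P(n^{-1/2}).$$
Given the cell variables, the component of $O^{\mathsf T}\mathbf Z$ orthogonal to $x$ has a uniform direction. We can therefore represent
$$T_1=\sum_{j=1}^N\operatorname{sgn}(\Xi_j+\hat\beta),\qquad\hat\beta=\hat s\,\beta(q)-\bar\Xi.$$
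Here the $\Xi_j$ are i.i.d. standard normal and independent of the cells, $\bar\Xi$ is their sample mean, and $\hat s^2=N^{-1}\sum_j(\Xi_j-\bar\Xi)^2$.

By Donsker's theorem [13, Ch. 19], replacing $\hat\beta$ with $\beta_0$ in $\sum_j[\operatorname{sgn}(\Xi_j+\hat\beta)-\mathsf e(\hat\beta)]$ changes the sum by $o_P(\sqrt n)$. With $\gamma_0=\mathsf e'(\beta_0)\beta'(q_0)$, a first-order Taylor expansion then gives
$$T_1-N\mathsf e(\beta_0)=\sum_j\Xi_j'+\gamma_0\sum_l(\Sigma_l-\mathbb E\Sigma_l)+\Upsilon+o_P(\sqrt n),$$
where
$$\begin{aligned}
\Xi_j'&=\operatorname{sgn}(\Xi_j+\beta_0)-\mathsf e(\beta_0)+\mathsf e'(\beta_0)\big(\tfrac{\beta_0}2(\Xi_j^2-1)-\Xi_j\big),\\
\Sigma_l&=\zeta^{-1}\big(\langle G_l,Z_l\rangle-\sqrt{2/\pi}\,\phi_l\big)-\tfrac{q_0}2|G_l|^2,\\
\Upsilon&=\gamma_0\sum_l\Big(\zeta^{-1}\sqrt{2/\pi}\,(\phi_l-\mathbb E\phi_l)-\tfrac{q_0}{2\zeta^2}(|Z_l|^2-\zeta^2d)\Big).
\end{aligned}$$
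Node $Y$ knows $\Upsilon$, and $\Upsilon=O_P(\sqrt n)$.

Within one cell, write $G=\xi\odot\rho$, where the half-normal magnitudes $\rho_j$ are independent of $(\xi,Z,\phi)$. Then
$$\langle G,Z\rangle-\sqrt{2/\pi}\,\phi=\sqrt{2/\pi}\,(\langle\xi,Z\rangle-\phi)+\sum_j\big(\rho_j-\sqrt{2/\pi}\big)\xi_jZ_j.$$
The two terms on the right are uncorrelated. By (C2) and (C3), their total variance is at most $\frac2\pi d+(1-\frac2\pi)\zeta^2d\le\zeta^2d$. The covariance of their sum with $|G|^2$ is $\mu d\operatorname{Cov}(\rho_1,\rho_1^2)\ge0$. Thus $\operatorname{Var}\Sigma_l\le d(1+q_0^2/2)$.

Both $\operatorname{Var}\Xi_j'$ and $\gamma_0^2$ are fixed smooth even functions of $q_0$ on $[-0.8,0.8]$. Their values at zero are $1-2/\pi$ and $2/\pi$. The central limit theorem now gives
$$\frac{T_1-\Upsilon-N\mathsf e(\beta_0)}{\sqrt N}\Rightarrow\mathcal N(0,v_1),\qquad v_1\le1+K_1q_0^2,$$
for an absolute constant $K_1$.

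*Step 3: Matching the binomial law.* Choose $\delta=\kappa K_1q_0^2+2r^2$, so that $0<\delta\le K\kappa\mu^2$. Then $(T_1+T_3-\Upsilon-nr)/\sqrt n$ converges to a centered normal law with variance
$$v=\kappa v_1+1-\kappa-\delta<1-r^2.$$
Node $Y$ draws an independent $G'\sim\mathcal N(0,1-r^2-v)$. It takes $T_2$ to be the point of $\{-n_2,-n_2+2,\dots,n_2\}$ nearest to $\sqrt nG'-\Upsilon$.

With probability tending to one, $T$ is the rounding of $T'=T_1+T_3-\Upsilon+\sqrt nG'$ to the lattice $n+2\mathbb Z$. Convolution with a fixed Gaussian turns weak convergence into total variation convergence, by Scheffé's lemma. Hence $(T'-nr)/\sqrt n\to\mathcal N(0,1-r^2)$ in total variation. By the de Moivre–Laplace local limit theorem, the error in Step 1 vanishes.

*Step 4: Removing the seed.* This is a soft covering argument, as in [4], [5]. Fix the seed $\omega$ and the source sequence $x^n$. The density of the true law with respect to the null law is
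$$\mathcal L=\prod_{i=1}^{LM}\big(1+\sigma_i\bar A_i\theta(U_i)\big).$$
Under the true law, $\mathbb E\mathcal L=(1+\chi)^{LM}$. So the event $\mathcal L>e^{2LM\chi}$ has probability at most $e^{-LM\chi}$.

Let $\tilde P_\omega(y^n)$ be the probability that $Y^n=y^n$ and this event does not occur. By (C1), the first and third output blocks are jointly uniform under the null law. Therefore
$$\tilde P_\omega(y^n)\le e^{2LM\chi}\,2^{n_2-n}.$$
Draw $\mathsf N=\lceil e^{3LM\chi}2^{n_2}\rceil$ independent seeds $\omega_j$. A variance bound and Cauchy–Schwarz give
$$\mathbb E\sum_{y^n}\Big|\frac1{\mathsf N}\sum_j\tilde P_{\omega_j}(y^n)-\mathbb E\tilde P_\omega(y^n)\Big|\le\sqrt{\frac{e^{2LM\chi}2^{n_2}}{\mathsf N}}\to0.$$
Averaging over $x^n$ shows that some fixed list of seeds retains vanishing error. Node $X$ picks a uniform index in this list with its local randomness. It sends the index and the second source block with an ordinary channel code.

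*Step 5: Channel uses.* The cells need $2LM\le2\epsilon_0\lambda n$ uses of $W$. By (4), $\delta\le K\epsilon_0\lambda C$. Hence the digital message has at most $K\epsilon_0\lambda Cn+O(1)$ nats. For a small enough absolute $\epsilon_0$, this is below the capacity of the remaining channel uses, and also $\kappa+\delta<1$. ∎

### C. The inner code

**Lemma 2.** *There is a cell with $\mu\min\{1,\lambda d/M\}\ge c\lambda\Gamma(1/\lambda)$.*

*Proof.* Write $\Gamma=\Gamma(1/\lambda)$. Let $f$ on $(0,1)$ be the nonincreasing rearrangement of an optimizer in (2). The rearrangement inequality and Markov's inequality give
$$\int_0^1\theta f\ge\Gamma,\qquad\int_0^1f^2\le\frac1\lambda,\qquad f(u)^2\le\min\Big\{\ln\frac2u,\frac1{\lambda u}\Big\}.\tag{5}$$

*The tail cell.* Let $d=1$, and send $\xi$ on all $M$ uses. Let $z(v)$ be the number that a half-normal variable exceeds with probability $v$. Node $Y$ selects the output $(U,\sigma)$ of smallest rank and sets
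$$Z=\sigma\,z\big(1-(1-U)^M\big),\qquad\phi=0.$$
The argument of $z$ is uniform, so (C1)–(C3) hold. The smallest rank has density $M(1-u)^{M-1}$, and $z(v)\ge c\sqrt{\ln(2/v)}$ for $v\le1/2$. Therefore
$$\mu\ge cM\int_0^{1/(2M)}\theta(u)\sqrt{\ln\frac2{Mu}}\,du.\tag{6}$$
If $\lambda\le2$, take $M=1$. Since $\theta f$ is nonincreasing, (5) and (6) give $\mu\ge c\Gamma$, which suffices.

Now let $\lambda>2$. One of the intervals
$$(0,\lambda^{-2}],\qquad(\lambda^{-2},\lambda^{-1}],\qquad(\lambda^{-1},1),$$
which we call $\mathcal U$, satisfies $\int_{\mathcal U}\theta f\ge\Gamma/3$. If it is the first, take $M=\lfloor\lambda\rfloor$. On $\mathcal U$ we have $Mu\le\sqrt u\le1/2$, so (5) and (6) give $\mu\ge c\lambda\Gamma$.

*The dictionary cell.* If $\mathcal U$ is the second interval, let $d$ be the largest odd integer with $2^d\le\lambda$. If it is the third, let $d=1$. Put $g=2^{d-1}$. In both cases,
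$$f(u)^2\le5d\quad\text{and}\quad(1-u)^{g-1}\ge\tfrac12\qquad(u\in\mathcal U).$$
Use $\ell=\lfloor\lambda d/g\rfloor$ groups of $g$ channel uses. Then $M=\ell g$ lies in $[\lambda d/2,\lambda d]$.

Index the uses in each group by the patterns $w\in\{\pm1\}^d$ with $w_1=1$. On use $w$, send $\operatorname{sgn}\langle w,\xi\rangle$. In group $l$, Node $Y$ selects the use of smallest rank $U_l$, with pattern $w_l$ and received sign $\sigma_l$. The pattern is uniform and independent of $U_l$, so
$$\mathbb P(\sigma_lw_l=w\,|\,\xi,U_l)=2^{-d}\big(1+\theta(U_l)\operatorname{sgn}\langle w,\xi\rangle\big),\qquad w\in\{\pm1\}^d.$$

Multiply the coordinates of $\sigma_lw_l$ by independent half-normal variables to obtain $D_l\in\mathbb R^d$. Under the null law, the $D_l$ are i.i.d. standard Gaussian and independent of the ranks.

Under the true law, condition on $\xi$ and the selected ranks. The $D_l$ are then independent, and each has the Gaussian density multiplied by one plus an odd function. Consequently
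$$\mathbb E[D_lD_l^{\mathsf T}|\xi,U^\ell]=I_d,\qquad\mathbb E[D_l|\xi,U^\ell]=e_d\,\theta(U_l)\,\xi.$$
Here $e_d=\sqrt{2/\pi}\,\mathbb E|\xi_1+\dots+\xi_d|/d$, which lies in $[c/\sqrt d,1/\sqrt d]$.

Let $\alpha=f\mathbf 1_{\mathcal U}/\sqrt{10d}$. Set $\alpha_l=\alpha(U_l)$ if $\sum_j\alpha(U_j)^2\le1$, and set all $\alpha_l=0$ otherwise. With an independent standard Gaussian $D_0$, define
$$Z=\sum_l\alpha_lD_l+\Big(1-\sum_l\alpha_l^2\Big)^{1/2}D_0,\qquad\phi=d\,e_d\sum_l\alpha_l\theta(U_l).$$
Condition (C1) is immediate. Given $(\xi,U^\ell)$, the variable $\langle\xi,Z\rangle$ has mean $\phi$ and variance at most $d$, which proves (C3). The conditional mean of $|Z|^2$ lies between $d$ and $d+\phi^2/d$. Moreover,
$$\mathbb E\phi^2/d\le\sum_l\mathbb E\,\theta(U_l)^2\le M\chi\le2d,$$
which proves (C2).

Finally, $\alpha^2\le1/2$ and $\sum_l\mathbb E\,\alpha(U_l)^2\le M/(10d\lambda)\le1/10$. By Markov's inequality, given any $U_l$, we have $\alpha_l=\alpha(U_l)$ with probability at least $1/2$. Hence
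$$\mu=\frac{\mathbb E\phi}d\ge\frac{e_d\,\ell g}4\int_{\mathcal U}\theta\alpha\ge c\,\frac Md\,\Gamma\ge c\lambda\Gamma.\qquad∎$$

Lemmas 1 and 2 give the following inner bound.

**Theorem 2.** *If $0<\lambda C\le1$, then $r^*\ge c\lambda\Gamma(1/\lambda)$ for every $R_o\ge0$.*

## V. Separate Coordination and Channel Coding

A separate scheme turns the channel into a noiseless link of rate $R<\lambda C$. Extracting local randomness from the noise, as in [1], gives no further benefit here, because local randomness is unrestricted.

By [4], the closure of the achievable region for a noiseless link consists of the pairs $(R,R_o)$ with
$$R\ge I(X;V),\qquad R+R_o\ge I(XY;V)$$
for some Markov chain $X-V-Y$. Let $r_{\rm sep}$ be the supremum of the correlations obtained in this way.

**Theorem 3.** *If $0<\lambda C\le1$, then $S/3\le r_{\rm sep}\le2S$.*

*Proof.* We have $r=\mathbb E\big[\mathbb E[X|V]\,\mathbb E[Y|V]\big]$. By (1) and Cauchy–Schwarz, $r^2\le2I(X;V)\min\{1,2I(Y;V)\}\le4S^2$.

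Conversely, let $V$ be a fair sign. Obtain $X$ and $Y$ from $V$ through independent binary symmetric channels with correlations $r_1$ and $r_2$. Then $I(X;V)\le r_1^2$ and $I(XY;V)\le r_1^2+r_2^2$. Take $r_1^2=\lambda C/3$ and $r_2^2=\min\{1,\lambda C+R_o\}/3$. Both rate constraints can be met strictly, and $r=r_1r_2=S/3$. ∎

## VI. Converse

### A. The MMSE area

Let $F\in\mathbb R^n$ and $V$ be finitely valued, and let $G$ be an independent standard Gaussian vector. Put
$$\mathcal I(t)=I(F;tF+G|V),\qquad\mathcal M(t)=\mathbb E\big|F-\mathbb E[F|tF+G,V]\big|^2.$$
The I-MMSE identity [8] states that $\mathcal I'(t)=t\mathcal M(t)$. Integration by parts gives
$$\Lambda_\tau(F|V):=\int_0^\tau\mathcal M(t)\,dt=\frac{\mathcal I(\tau)}\tau+\int_0^\tau\frac{\mathcal I(t)}{t^2}\,dt.\tag{7}$$
We omit $V$ when it is constant. Additional conditioning cannot increase $\Lambda_\tau$, since it cannot increase the MMSE.

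**Lemma 3 (Subadditivity).** *If $B_1,\dots,B_m$ are independent given $V$, and $F$ is a function of $(V,B^m)$, then*
$$\Lambda_\tau(F|V)\le\sum_i\Lambda_\tau(F|V,B_{-i}).$$

*Proof.* The chain rule and conditional independence give
$$\mathcal I(t)=\sum_iI(B_i;tF+G|V,B^{i-1})\le\sum_iI(B_i;tF+G|V,B_{-i}).$$
The $i$th term on the right equals $I(F;tF+G|V,B_{-i})$. Now apply (7). ∎

**Lemma 4 (Chaining).** *Let $Y\in\{\pm1\}^n$ be jointly distributed with $(F,V)$, and put $\Delta=n\ln2-H(Y|V)$. For every $\tau>0$,*
$$\mathbb E\langle F,Y\rangle\le\sqrt{2\Delta\,\mathbb E|F|^2}+\tfrac32\Lambda_\tau(F|V)+\frac n{2\tau}.$$

*Proof.* Let $\mathsf B$ be an independent Brownian motion in $\mathbb R^n$. Let $\mathcal F_t$ be generated by $V$ and $(uF+\mathsf B_u)_{u\le t^2}$. This observation is equivalent to $(V,tF+G)$. By (1) and data processing,
$$b(t):=\mathbb E\big|\mathbb E[Y|\mathcal F_t]\big|^2\le2\big(\Delta+\mathcal I(t)\big).$$

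Fix $\eta>0$ and a partition $0=t_0<\dots<t_L=\tau$. Decompose each of $F$ and $Y$ into its conditional mean at time $0$, its martingale increments along the partition, and its remainder after time $\tau$. Different pieces are orthogonal.

Apply $2\langle x,y\rangle\le w|x|^2+|y|^2/w$ to corresponding pieces. Use $w=\eta$ for the first piece, $w=\eta+t_l$ for the increment ending at $t_l$, and $w=\eta+\tau$ for the remainder. Summing by parts and refining the partition gives
$$2\mathbb E\langle F,Y\rangle\le\eta\,\mathbb E|F|^2+\int_0^\tau\mathcal M(t)\,dt+\frac n{\eta+\tau}+\int_0^\tau\frac{b(t)}{(\eta+t)^2}\,dt.$$
By (7), the last integral is at most $2\Delta/\eta+2\Lambda_\tau(F|V)$. Minimizing over $\eta$ completes the proof. ∎

### B. One channel use

**Lemma 5.** *Let $B$ be the output of $W$ for an input $A$ with any law. Let $x(A)\in\mathbb R^n$, and put $v=\mathbb E|x(A)-\mathbb Ex(A)|^2$ and $F=\mathbb E[x(A)|B]$. For all $s,\tau>0$,*
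$$\Lambda_\tau(F)\le K\Big(\sqrt v\,\big(\Gamma(s)+C\big)+\tau v\,\Gamma(s)^2/s\Big).$$

*Proof.* We discard symbols of probability zero.

*Step 1: Gaussian width.* Let $\mathcal Y$ be the set of functions $y(B)=\mathbb E[G'|B]$, over all couplings of $B$ with a standard Gaussian vector $G'$. This set is compact and convex, and it contains $0$. For a function $h(B)\in\mathbb R^n$, let $\mathsf w(h)=\max_{y\in\mathcal Y}\mathbb E\langle h,y\rangle$. Kantorovich duality gives
$$\mathsf w(h)=\inf_\psi\Big\{\mathbb E\psi(B)+\mathbb E\max_b\big[\langle h(b),G\rangle-\psi(b)\big]\Big\}.$$

We use the area argument of [10], with a penalty $\psi$. For $G$ independent of $B$, set
$$\Phi(t)=\mathbb E\max_b\Big[\langle h(b),G\rangle-\psi(b)-\tfrac t2|h(b)-h(B)|^2\Big].$$
A maximizer $\hat b_t$ can be computed from $th(B)+G$. So for almost every $t$, the quantity $-2\Phi'(t)=\mathbb E|h(\hat b_t)-h(B)|^2$ is at least the MMSE of $h(B)$. Choosing $b=B$ shows that $\Phi(t)\ge-\mathbb E\psi(B)$. Integrating and minimizing over $\psi$ gives
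$$\Lambda_t(h)\le2\mathsf w(h)\qquad\text{for all }t.\tag{8}$$

*Step 2: Truncation at $\tau$.* Let $y$ maximize $\mathbb E\langle F,y\rangle-\mathbb E|y|^2/(2\tau)$ over $\mathcal Y$, and put $h=F-y/\tau$. First-order optimality gives $\mathsf w(h)=\mathbb E\langle h,y\rangle\ge0$.

The observation $tF+G$ is a sum of observations of $th$ and $ty/\tau$ with independent noises of variance $1/2$. Thus
$$I(F;tF+G)\le I(h;\sqrt2\,th+G)+t^2\,\mathbb E|y|^2/\tau^2.$$
Let $g(a)=\mathbb E[y|A=a]$, which has mean zero. By (7), (8) and Cauchy–Schwarz,
$$\Lambda_\tau(F)\le2\sqrt2\,\mathsf w(h)+\frac{2\mathbb E|y|^2}\tau\le4\mathbb E\langle F,y\rangle-\frac{2\mathbb E|y|^2}\tau\le4\sqrt{v\,\mathbb E|g|^2}-\frac{2\mathbb E|y|^2}\tau.\tag{9}$$

*Step 3: Reduction to two inputs.* Fix $a,a'$, with $Q$ and $\Theta$ as in Section III. Let $u$ be a unit vector along $g(a)-g(a')$, and let $z=|\langle u,y\rangle|$. Then
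$$|g(a)-g(a')|\le2\mathbb E_Q[\Theta z],\qquad\mathbb E_{P_B}e^{z^2/4}\le\sqrt2,$$
where the second bound is Jensen's inequality. Put $\ell=Q/P_B$ and $\mathcal E=\{\ell>2e^{z^2/8}\}$.

For $z_1=z\mathbf 1_{\mathcal E^c}$ we have $\mathbb E_Qe^{z_1^2/8}\le1+2\sqrt2<4$. Hence $\mathbb E_Qe^{(z_1/4)^2}\le2$, and (2) and (3) give
$$\mathbb E_Q[\Theta z_1]\le4\Gamma(s)\sqrt{1+\mathbb E_Q|y|^2/s}.$$

On $\mathcal E$ we have $z^2\le8\ln\ell$ and $\ell>2$. The latter implies $\ell\ln\ell\le4(\ell\ln\ell-\ell+1)$. Therefore $\mathbb E_Q[z^2\mathbf 1_{\mathcal E}]\le32\,\mathbb D(Q\|P_B)$, and by (3),
$$\mathbb E_Q[\Theta z\mathbf 1_{\mathcal E}]\le8\sqrt{C\,\mathbb D(Q\|P_B)}.$$

Now square, and average over independent $a,a'\sim P_A$. The average of $Q$ is $P_B$. By convexity, the average of $\mathbb D(Q\|P_B)$ is at most $I(A;B)\le C$. We obtain
$$\mathbb E|g|^2\le K\Big(\Gamma(s)^2\big(1+\mathbb E|y|^2/s\big)+C^2\Big).$$
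Insert this into (9) and maximize over the value of $\mathbb E|y|^2$. ∎

### C. The outer bound

**Theorem 4.** *If $0<\lambda C\le1$, then*
$$r^*\le4S+K\sqrt{\ln k}\,\big(\lambda\Gamma(1/\lambda)+\lambda C\big).$$

Since $\lambda C\le S$, this implies the upper bound in Theorem 1.

*Proof.* Take a code for $r>0$ with error $\varepsilon<r/2$. Independently of the code, choose a uniform ordering $\pi$ of the source positions and a uniform $l\in\{0,\dots,n-1\}$. Let $\mathcal T$ be the set of the first $l$ positions. Let $\xi$ be $X^n$ with its entries in $\mathcal T$ replaced by zero. Define
$$V=(J,\mathcal T,X_{\mathcal T}),\qquad V'=(V,A^m),\qquad F=\mathbb E[\xi|V,B^m].$$

Given $(V,B^m)$, the vectors $\xi$ and $Y^n$ are independent. Each position lies outside $\mathcal T$ with probability at least $1/2$. Hence
$$\mathbb E\langle F,Y^n\rangle=\mathbb E\langle\xi,Y^n\rangle\ge\tfrac n2(r-2\varepsilon).\tag{10}$$
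By (1), applied to the unrevealed positions,
$$\mathbb E|F|^2\le2I(X^n;B^m|V)\le2n\lambda C.\tag{11}$$
Also, $I(Y^n;V')=I(Y^n;J,A^m)\le nR_o+mC$. Continuity of entropy therefore gives
$$\Delta:=n\ln2-H(Y^n|V')\le n\big(\min\{1,\lambda C+R_o\}+\delta_\varepsilon\big),\tag{12}$$
where $\delta_\varepsilon\to0$ as $\varepsilon\to0$, uniformly in $n$.

Given $(V,B_{-i})$, we have the Markov chain $\xi-A_i-B_i$, whose last step is $W$. So under this conditioning, $F$ has the form in Lemma 5 with $x_i(A_i)=\mathbb E[\xi|A_i,V,B_{-i}]$. Let $v_i$ be the conditional variance of $x_i(A_i)$. Then
$$\begin{aligned}
\mathbb Ev_i&\overset{(a)}\le\frac2n\sum_{l=0}^{n-1}(n-l)\,I\big(X_{\pi(l+1)};A_i\,\big|\,\pi,J,X_{\pi(1)},\dots,X_{\pi(l)},B_{-i}\big)\\
&\overset{(b)}\le2I(X^n;A_i|J,B_{-i})\le2\ln k.
\end{aligned}$$
Here (a) applies Pinsker's inequality to each position outside $\mathcal T$, and uses that $\pi(l+1)$ is uniform among these positions. Step (b) is the chain rule.

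Write $\Gamma=\Gamma(1/\lambda)$. We have
$$\Lambda_\tau(F|V')\overset{(c)}\le\sum_i\Lambda_\tau(F|V,B_{-i})\overset{(d)}\le Kn\lambda\Big(\sqrt{\ln k}\,(\Gamma+C)+\tau\lambda\Gamma^2\ln k\Big).\tag{13}$$
In (c), we apply Lemma 3, since the channel outputs are independent given $V'$, and then drop the conditioning on $A^m$. Step (d) is Lemma 5 with $s=1/\lambda$, followed by Jensen's inequality.

Apply Lemma 4 with side variable $V'$ and $\tau=1/(\lambda\Gamma\sqrt{\ln k})$. Substituting (10)–(13) and letting $\varepsilon\to0$ proves the theorem. ∎

## VII. Examples

### A. Binary symmetric and erasure channels

For the binary symmetric channel (BSC) with crossover probability $(1-\theta)/2$, $0<\theta\le1$,
$$C\asymp\theta^2,\qquad\Gamma(s)=\theta\min\{\sqrt s,\sqrt{\ln2}\}.$$
For the binary erasure channel (BEC) with erasure probability $1-\epsilon$,
$$C=\epsilon\ln2,\qquad\Gamma(s)=\min\Big\{\sqrt{\epsilon s},\ \epsilon\sqrt{\ln(1+1/\epsilon)}\Big\}.$$
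In both cases convexity lets us take $f$ constant where $\Theta>0$, and zero elsewhere.

Let $H(B)$ be the output entropy under a uniform input. It equals $\ln2$ for the BSC and has order $\epsilon\ln(1+1/\epsilon)$ for the BEC. Theorem 1 gives the following.

**Corollary 1.** *For every BSC and BEC with $0<\lambda C\le1$,*
$$r^*\asymp\sqrt{\lambda C\min\{1,R_o+\lambda H(B)\}}.\tag{14}$$

Up to constants, this is what separation would achieve if given extra common randomness at rate $\lambda H(B)$. Applying (1) to $X^n$ and to $Y^n$, given $(J,B^m)$, bounds $r$ by twice the right side of (14) even when the encoder has noiseless feedback. So feedback improves these two channels by at most a constant factor.

Formula (14) does not extend to all binary-input channels. Modify the BSC so that, with probability $\theta^{3/2}$, it delivers its input intact and flagged. Take $\lambda=\theta^{-1/2}$ and $R_o=0$, and let $\theta\to0$. Theorem 1 gives $r^*\asymp\theta^{3/4}$. Separation gives order $\theta$, and (14) would give order $\theta^{1/2}$.

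### B. Comparison with the earlier joint scheme

For the BEC with $\lambda=1$ and $R_o=0$, Corollary 1 gives $r^*\asymp\epsilon\sqrt{\ln(1+1/\epsilon)}$.

The joint inner bound [1, Theorem 1] requires a law $P_{VA}P_{X|VA}W_{B|A}P_{Y|VB}$ with $I(XY;V)\le I(B;V)\le C$. Write
$$r=\mathbb E\big[\mathbb E[X|V]\,\mathbb E[Y|V]\big]+\mathbb E\big[(X-\mathbb E[X|V])Y\big].$$
The first term is at most $2C$ by (1). Erased outputs contribute zero to the second term, so that term is at most $\epsilon$. This inner bound is therefore limited to $r\le(1+2\ln2)\epsilon$. It falls short of $r^*$ by an unbounded factor as $\epsilon\to0$.

### C. Dependence on the input alphabet

The factor $\sqrt{\ln k}$ cannot be improved for the formula $\Psi$. Let $W$ consist of $d$ parallel BSCs with $\theta\le1/d$, so that $k=2^d$. Take $\lambda=1/d$ and $R_o=0$. Uncoded transmission achieves $r=\theta$. On the other hand, $C\le d\theta^2$ and $\Gamma(s)\le\sqrt{2C}$ for all $s$, so $\Psi\le K\theta/\sqrt d$.

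### D. Other target distributions

**Corollary 2.** *Let $0<\lambda C\le1$, and let $P_{XY}$ be a finite target whose marginal probabilities are all at least $\alpha>0$. Put $E=P_{XY}-P_XP_Y$ and $\varrho=\max_{x,y}|E(x,y)|$. Strong coordination is possible if $\varrho<c\alpha^8\Psi$, and impossible if $\varrho>K\sqrt{\ln k}\,\Psi$.*

*Proof.* Achievability is preserved by memoryless random maps at the two nodes. Node $X$ implements its map by sampling from the reverse channel.

Choose $(x,y)$ attaining $\varrho$. Generate signs with conditional means $\mathbf 1\{X=x\}-P_X(x)$ and $\mathbf 1\{Y=y\}-P_Y(y)$. After a possible sign change, they form a DSBS with correlation $\varrho$. Hence achievability implies $\varrho\le r^*$.

Conversely, let $\varrho>0$. Take $g=|\mathcal X||\mathcal Y|\le\alpha^{-2}$ independent DSBS pairs $(\xi_{xy},\eta_{xy})$ with correlation $r$. With $\delta_x$ denoting a point mass, draw the two actions from the pmfs
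$$P_X+\frac\alpha g\sum_{x,y}\xi_{xy}(\delta_x-P_X),\qquad P_Y+\frac\alpha g\sum_{x,y}\frac{E(x,y)}\varrho\,\eta_{xy}(\delta_y-P_Y).$$
The rows and columns of $E$ sum to zero, so the joint law is $P_XP_Y+\frac{r\alpha^2}{g^2\varrho}E$. This equals the target when $r=g^2\varrho/\alpha^2$. Dividing $\lambda$ and $R_o$ by $g$ reduces $\Psi$ by at most a factor $g$, and Theorem 1 completes the proof. ∎
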